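\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Nonexistence and collapse of equilibrium strategies in dynamic
mean-variance problems with a positive term premium}
\author{Claude}
\date{Autonomous unpublished manuscript}

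\begin{document}
\maketitle

\begin{abstract}
We study open-loop equilibrium investment strategies for the dynamic mean-variance
problem in a complete market, when the short rate is random and the risk aversion is
inversely proportional to wealth. If the short rate is Gaussian with a smooth kernel,
the market price of risk is bounded, and the term premium is positive near maturity,
then no equilibrium keeps wealth nonnegative. This holds however short the horizon and
however large the risk aversion. For the Vasicek model with a constant nonzero market
price of risk the result is sharp: such an equilibrium exists if and only if the term
premium is nonpositive, and it is then unique. If the short rate is a nondegenerate
diffusion reflected in a compact subinterval of $[0,\infty)$, there is exactly one
equilibrium for every horizon $T$. However, when the reward for interest rate risk
exceeds a level determined by the rate model, this equilibrium ends with a fraction
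$\exp(-e^{2\lambda T+O(1)})$ of the initial capital, with probability tending to one as
$T\to\infty$. We identify the exponent $\lambda>0$, which does not depend on the risk
aversion.
\end{abstract}

\section{Introduction}

A mean-variance investor who optimizes again at a later date will in general abandon her
earlier plan. One therefore looks for an equilibrium, that is, a strategy from which she
never wishes to deviate over a short time interval. Closed-loop equilibria were computed
by Basak and Chabakauri \cite{BC}. The amounts they invest do not depend on wealth, which
led Bj\"ork, Murgoci and Zhou \cite{BMZ} to take the risk aversion inversely proportional
to wealth.

Open-loop equilibria were introduced by Hu, Jin and Zhou. For the wealth-dependent
criterion, with a random risk premium and a deterministic short rate, they proved
existence in \cite{HJZ1} and uniqueness in \cite{HJZ2}. For a bounded random short rate
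and constant risk aversion, existence is due to Wei and Wang \cite{WW} and uniqueness to
Wang \cite{W1}. The paper \cite{W1} ends with the problem of existence and uniqueness when
a random rate and a wealth-dependent risk aversion are present together. The related work
known to us goes in other directions, such as stochastic volatility \cite{YW}, closed-loop
equilibria \cite{W2,LPT}, and mean-field games with a deterministic rate \cite{CLWY}.

We study this problem in standard short rate models. Either feature alone is harmless in
the papers above, but together they can destroy the equilibrium. What decides is the term
premium, the expected excess return of bonds over the bank account. In all our results the
market is complete and the market price of risk is bounded. A strategy is called solvent
if its wealth stays nonnegative.

\begin{itemize}
\item For a Gaussian short rate with a $C^1$ kernel and any number of factors, a positive
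term premium near maturity excludes all solvent equilibria, for every horizon and every
level of risk aversion (Theorem \ref{T-none}). If the rate is truncated, equilibria exist,
but their variances tend to infinity as the truncation is removed
(Corollary \ref{C-trunc}).

\item In the Vasicek model \cite{V} with a constant nonzero market price of risk, a solvent
equilibrium exists if and only if the term premium is nonpositive. In that case there is
exactly one, on every horizon (Theorem \ref{T-vas}).

\item The phenomenon is not confined to models with negative rates. For a smooth
nondegenerate diffusion reflected in $[r_-,r_+]\subset[0,\infty)$ the equilibrium exists and
is unique. If the reward for interest rate risk is large enough, the investor's effective
risk tolerance is comparable to $e^{\lambda(T-t)}$, where
\[
\lambda=\lim_{T\to\infty}\frac1T\log\E\exp\int_0^Tr(s)\,ds-r_->0 .
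\]
On long horizons she then loses almost all her capital almost at once, with probability
close to one (Theorem \ref{T-collapse}).
\end{itemize}

The cause is a feedback loop. Under an open-loop deviation, an extra unit of gain stays in
the bank account until maturity. When the term premium is positive the investor bets on low
rates, so the bank account hedges her terminal wealth. This raises the value of an extra
unit of gain, and at earlier dates she bets more. The hedge thereby becomes more valuable
still.

Our starting point is the necessary condition of \cite[Theorem 3.2]{W1}. We extend it to
unbounded rates and check that it is sufficient in our setting. We then pass to measures
weighted by the equilibrium terminal wealth. Under them the risk tolerance appears as a
drift acting on the short rate. Nonexistence follows from a bound on this drift that does
not depend on the level of rates, in the spirit of Keller--Osserman estimates. The collapse
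follows by showing that the drift pins the rate to its floor. Two tools are borrowed: the
stepwise solution of forward-backward systems \cite{D}, and the description of long-run
growth by a principal eigenvalue \cite{HS}. Korn and Kraft \cite{KK} found that stochastic
rates can make utility maximization ill posed through infinite values. The obstruction here
is different, since the state price density has moments of every order.

Section 2 sets up the model. Section 3 characterizes equilibria and collects the tools.
Section 4 treats Gaussian rates, and Section 5 treats bounded rates on long horizons.
Section 6 lists the questions that remain.

\section{Notations and formulation of the model}

Let $W=(W_1,\dots,W_d)$ be a Brownian motion on $(\Omega,\cF,\Pb)$, let
$\F=\{\cF_t\}_{t\ge0}$ be its augmented filtration, and let $\E_t=\E[\,\cdot\,|\cF_t]$. All
processes are progressively measurable. We write $L^p=L^p(\Omega,\cF_T,\Pb)$ and
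\[
L^2_\F=\Big\{u:\ \E\int_0^T|u|^2dt<\infty\Big\},\qquad
\cS^p=\Big\{U\text{ continuous}:\ \E\sup_{t\le T}|U(t)|^p<\infty\Big\}.
\]
The stochastic exponential is denoted by $\cE$, and $z^-=\max(-z,0)$.

The market consists of a bank account $S_0(t)=\exp\int_0^tr\,ds$ and $d$ risky assets with
an invertible volatility matrix. Let $\theta$ be the market price of risk. We describe a
strategy by the vector $u$ of amounts invested, multiplied by the transposed volatility
matrix. The wealth is
\begin{equation}\label{wealth}
dX=(rX+\theta\cdot u)\,dt+u\cdot dW,\qquad X(0)=x>0 .
\end{equation}
Define the state price density $\rho$, the martingale $h$ and its volatility $\eta$ by
\[
\rho=S_0^{-1}\cE\Big(-\int\theta\cdot dW\Big),\qquad h(t)=\E_tS_0(T),\qquad dh=h\,\eta\cdot dW .
\]
The following hypothesis is in force throughout. It will be checked in each model.

\medskip
\noindent(H0) $\E\exp\big(p\int_0^T|r|\,dt\big)<\infty$ for every $p>0$, and $\theta,\eta$ are bounded.
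\medskip

Under (H0), the processes $S_0^{\pm1},\rho^{\pm1},h^{\pm1}$ belong to every $\cS^p$. Given
$\gamma>0$, the cost at time $t$ is
\begin{equation}\label{cost}
J(u;t,X(t))=\Var_t[X(T)]-2\gamma X(t)\,\E_t[X(T)] .
\end{equation}
This is the functional of \cite{W1} with $\gamma_1=0$ and $\gamma_2=2\gamma$.

\begin{definition}
A process $u$ with $\int_0^T|u|^2dt<\infty$ a.s.\ is \emph{admissible} if $X(T)\in L^2$ and
$\rho X$ is a martingale. It is \emph{solvent} if, in addition, $X\ge0$.
\end{definition}

\begin{definition}
An admissible $u$ is an \emph{open-loop equilibrium investment strategy}, or simply an
equilibrium, if for every $t\in[0,T)$, every bounded $\cF_t$-measurable $v$ and every
sequence $\e_n\downarrow0$,
\[
\liminf_{n\to\infty}\frac{J(u+vI_{[t,t+\e_n]};t,X(t))-J(u;t,X(t))}{\e_n}\ge0\qquad\text{a.s.}
\]
\end{definition}

\begin{remark}
For bounded $r$ the admissible class is $L^2_\F$, as in \cite{HJZ2,W1}. In general it
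contains every $u\in L^2_\F$ with $X(T)\in L^2$, because then $X\in\cS^p$ for $p<2$.
Solvency is never imposed on the deviations. It is natural to ask it of the equilibrium,
since the risk aversion $1/(2\gamma X(t))$ loses its meaning at negative wealth; compare
\cite[Remark 2.1]{W1}.
\end{remark}

Three bounded processes will appear everywhere:
\begin{equation}\label{kappa}
\kappa=\theta+\eta,\qquad q=|\kappa|^2,\qquad k=-\kappa\cdot\eta .
\end{equation}
The letters $K$ and $c$ denote positive constants that may change from line to line.

\section{Characterization of open-loop equilibrium investment strategies}

Let $\xi\in L^p$ for some $p>1$. We regard $\xi$ as a terminal wealth and put
\begin{equation}\label{XMY}
X(t)=\frac{\E_t[\rho(T)\xi]}{\rho(t)},\quad M(t)=\E_t\xi,\quad
Y(t)=\frac{\E_t[h(T)\xi]}{h(t)},\quad G=M+\gamma X-Y .
\end{equation}
These processes lie in $\cS^{p'}$ for $1<p'<p$. Since $hY$ is a martingale, we have
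$dY=Z\cdot(dW-\eta\,dt)$ for some $Z$ with $\E(\int_0^T|Z|^2dt)^{p'/2}<\infty$. We say that
$\xi$ solves the \emph{equilibrium equation} if $Z=G\kappa$, that is,
\begin{equation}\label{E}
dY=G\,\kappa\cdot(dW-\eta\,dt).
\end{equation}
By a \emph{nonnegative solution} we mean a solution $\xi\ge0$ with $\Pb(\xi>0)>0$ that
belongs to $L^p$ for some $p>1$. The equation is linear in $\xi$.

\begin{lemma}\label{L-foc}
An admissible strategy is an equilibrium if and only if $\xi=X(T)$ solves \eqref{E}.
\end{lemma}

\begin{proof}
Put $N=M+\gamma X$ and $I(s)=\int_t^sS_0^{-1}(dW+\theta\,ds')$. The deviation
$vI_{[t,t+\e]}$ adds $v\cdot\Delta$ to the terminal wealth, where $\Delta=S_0(T)I(t+\e)$.
The cost therefore changes by
\[
2v\cdot\E_t[(\xi-N(t))\Delta]+\Var_t(v\cdot\Delta).
\]
By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities,
$0\le\Var_t(v\cdot\Delta)\le K_t\,\e|v|^2$, where $K_t$ is a finite random variable. For
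$s\ge t$, the martingale $\E_s[S_0(T)(\xi-N(t))]=h(s)(Y(s)-N(t))$ has integrand
$h[Z+\eta(Y-N(t))]$. It\^o's formula for its product with $I$ gives
\[
\E_t[(\xi-N(t))\Delta]=\E_t\int_t^{t+\e}H\,ds
+\E_t\int_t^{t+\e}\frac{h}{S_0}\,\kappa\,(N(s)-N(t))\,ds,\qquad H=\frac h{S_0}(Z-G\kappa).
\]
The last term is $o(\e)$ a.s., by the continuity of $N$ and conditional dominated
convergence. Hence $H=0$ implies the equilibrium property.

Conversely, $H\in L^1(dt\otimes d\Pb)$. By Lebesgue's differentiation theorem for
$L^1$-valued functions, for almost every $t$ we have
$\e^{-1}\E_t\int_t^{t+\e}H\,ds\to H(t)$ in $L^1$, and thus a.s.\ along a sequence. At an
equilibrium this yields $2v\cdot H(t)+K_t|v|^2\ge0$ for all rational vectors $v$. So
$H(t)=0$.
\end{proof}

For a nonnegative solution, $M$ and $X$ vanish where $Y$ does. On $\{Y>0\}$ we define
\begin{equation}\label{ratios}
P_1=\frac MY,\qquad P_2=\frac XY,\qquad \phi=\frac GY=P_1+\gamma P_2-1 .
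\end{equation}
We call $\phi$ the \emph{effective risk tolerance}. As long as $Y$ is positive,
$Y(s)=Y(t)\Phi(t,s)$, where
\begin{equation}\label{Phi}
\Phi(t,s)=\exp\Big(\int_t^s\phi\kappa\cdot dW+\int_t^s\big(k\phi-\tfrac12q\phi^2\big)ds'\Big).
\end{equation}

\begin{lemma}\label{L-meas}
Let $\xi$ be a nonnegative solution of \eqref{E}.

{\rm(a)} If $k\ge0$ on $[t,T]$, then $P_1(t)\ge1$. If $k\le0$ on $[t,T]$, then $P_1(t)\le1$.

{\rm(b)} On $\{\xi>0\}$ the processes $P_1,P_2$ are continuous and strictly positive, and
$P_1(T)=P_2(T)=1$. There are probability measures $\Q_0,\Q_1,\Q_2$, all equivalent to
$\Pb(\,\cdot\,|\,\xi>0)$, under which
\[
B^0=W-\int(\phi\kappa+\eta)\,dt,\qquad B^1=W-\int\phi\kappa\,dt,\qquad
B^2=W-\int(\phi\kappa-\theta)\,dt
\]
are, respectively, $\F$-Brownian motions, and $d\Q_2/d\Q_1=\cE(-\int\theta\cdot dB^1)(T)$.
Write $\E^i$ for the expectation under $\Q_i$. Then, for stopping times $\tau\in[t,T]$,
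\begin{align}
P_1(t)&=\E^0_t\Big[\frac{h(t)}{h(T)}\Big]
=\E^1_t\Big[P_1(\tau)\exp\int_t^\tau k\phi\,ds\Big],\label{rep1}\\
P_2(t)&=\E^2_t\Big[P_2(\tau)\exp\Big(-\int_t^\tau(r+q\phi)\,ds\Big)\Big].\label{rep2}
\end{align}

{\rm(c)} If $\xi>0$ a.s., there are processes $\Lambda_1,\Lambda_2$ such that
\begin{equation}\label{ric}
\left\{\begin{aligned}
dP_1&=-[k\phi P_1+\phi\kappa\cdot\Lambda_1]\,dt+\Lambda_1\cdot dW,\\
dP_2&=[(r+q\phi)P_2+(\theta-\phi\kappa)\cdot\Lambda_2]\,dt+\Lambda_2\cdot dW,
\end{aligned}\right.
\end{equation}
and the strategy that replicates $\xi$ is $u=(\phi\kappa+\Lambda_2/P_2)X$.
\end{lemma}

\begin{proof}
(a) The process $M-Y$ vanishes at $T$ and has drift $-k(M-Y+\gamma X)$. Since $k$ is bounded,
\[
M(t)-Y(t)=\gamma\,\E_t\int_t^Tk(s)\,e^{\int_t^sk\,ds'}X(s)\,ds .
\]
It remains to note that $X\ge0$.

(b) A nonnegative martingale stays at zero once it gets there. Hence $X,M,Y$ are strictly
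positive on $\{\xi>0\}$. Let $\Q_0$ have density process $hY/(h(0)Y(0))$. By \eqref{E},
$d(hY)=h(G\kappa+Y\eta)\cdot dW$. Girsanov's theorem for absolutely continuous measures
\cite[Chapter III]{P} says that $W-\int(hY)^{-1}d\langle hY,W\rangle=B^0$ is a
$\Q_0$-Brownian motion. By Bayes' rule,
\[
\frac{P_1(t)}{h(t)}=\E^0_t\Big[\frac1{h(T)}\Big],\qquad
\frac{\rho(t)P_2(t)}{h(t)}=\E^0_t\Big[\frac{\rho(T)}{h(T)}\Big],
\]
and these are $\Q_0$-martingales. In terms of $B^0$,
\[
\frac{h(0)}{h}=\cE\Big(-\int\eta\cdot dB^0\Big)e^{\int k\phi\,dt},\qquad
\frac{h(0)\rho}{h}=\cE\Big(-\int\kappa\cdot dB^0\Big)e^{-\int(r+q\phi)\,dt}.
\]
As $\eta$ and $\kappa$ are bounded, the two stochastic exponentials are the densities of
probability measures $\Q_1$ and $\Q_2$ with respect to $\Q_0$. The assertions now follow
from Girsanov's theorem, Bayes' rule and optional stopping.

(c) Apply It\^o's formula to $M=P_1Y$ and $X=P_2Y$. Use that $M$ is a martingale, that $X$
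satisfies \eqref{wealth}, and that $\theta\cdot\kappa-k=q$.
\end{proof}

Equation \eqref{E} still makes sense if $r$ is replaced by a bounded process $\hat r$ in the
definition of $\rho$, while $h$ and $\eta$ are left unchanged. We call this the
\emph{modified equation}. Parts (a) and (b) of Lemma \ref{L-meas} hold for it, with $\hat r$
in \eqref{rep2} and the same proof.

\begin{lemma}\label{L-solve}
Let $\hat r$ be bounded, and suppose that either $r$ is bounded or $k\le0$. Then the modified
equation has a solution $\xi=\Phi(0,T)$ with $P_1$ bounded and
$P_2\le\max(1,1/\gamma)\,e^{T\|\hat r^-\|_\infty}$.
\end{lemma}

\begin{proof}
Let $P_1(t_1),P_2(t_1)$ be $\cF_{t_1}$-measurable with values in $(0,K_0]$. For a process
$\phi$ on $[t_1-\delta,t_1]$ with $\|\phi\|_\infty\le2(1+\gamma)K_0+1$, define $\Phi$ by
\eqref{Phi} and set
\begin{equation}\label{fix}
P_1(t)=\E_t[\Phi(t,t_1)P_1(t_1)],\qquad
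P_2(t)=\E_t\Big[\Phi(t,t_1)\frac{\rho(t_1)}{\rho(t)}P_2(t_1)\Big].
\end{equation}
The usual estimate for linear stochastic differential equations gives
$\E_t|\Phi(t,t_1)-\Phi'(t,t_1)|^2\le K\delta\|\phi-\phi'\|^2_\infty$. For small $\delta$ we
also have $0<P_i\le2K_0$. Thus $\phi\mapsto P_1+\gamma P_2-1$ is a contraction of the ball,
for a $\delta$ depending only on $K_0$, $\gamma$ and the bounds of the coefficients. We start
from $P_1(T)=P_2(T)=1$ and proceed backwards. To reach time $0$ we need upper bounds for
$P_1,P_2$ that do not depend on the step.

If $r$ is bounded, then $h^{\pm1}$ are bounded. As $h\Phi(t,\cdot)$ is a martingale,
$P_1(t)=\E_t\Phi(t,T)\le\|h\|_\infty\|h^{-1}\|_\infty$. If $k\le0$, let $\tau$ be the first
time in $[t,T]$ at which $P_1\le1$. On $[t,\tau)$ we have $\phi\ge0$, so
$P_1(t)\le\E_t\Phi(t,\tau)\le1$.

For $P_2$, let $\tau$ be the first time in $[t,T]$ at which $P_2\le\max(1,1/\gamma)$. Again
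$\phi\ge0$ on $[t,\tau)$. The process $\Phi(t,\cdot)\rho/\rho(t)$ is an exponential
martingale times $\exp(-\int_t^\cdot(\hat r+q\phi)\,ds)$, which gives the stated bound.

Finally put $\xi=\Phi(0,T)$. Then $Y=\Phi(0,\cdot)$, and \eqref{fix} says that $M=P_1Y$ and
$X=P_2Y$. So $G=\phi Y$ and \eqref{E} holds.
\end{proof}

\begin{proposition}\label{P-bounded}
Suppose that {\rm(H0)} holds and $r$ is bounded. Then there is exactly one equilibrium. Its
wealth is strictly positive, and $P_1,P_2$ obey the bounds of Lemma \ref{L-solve}.
\end{proposition}

\begin{proof}
Take $\hat r=r$ in Lemma \ref{L-solve}. Since $\phi$ is bounded, $x\Phi(0,T)/P_2(0)$ belongs
to $L^2$. It has price $x$, so its replicating strategy is an equilibrium by
Lemma \ref{L-foc}.

Let $X',M',Y'$ correspond to any equilibrium. Suppose that $M'=P_1Y'$ and $X'=P_2Y'$ at time
$t_1$, which is true for $t_1=T$. On $[t_0,t_1]=[t_1-\delta,t_1]$, subtract
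$(P_2,P_1,1)\,Y'(t_0)\Phi(t_0,\cdot)$ from $(X',M',Y')$, and call the difference
$(\bar X,\bar M,\bar Y)$. As $P_1,P_2$ are bounded,
\[
\E|\bar X(t)|^2+\E|\bar M(t)|^2\le K\,\E|\bar Y(t_1)|^2 .
\]
The difference satisfies \eqref{E} with $\bar Y(t_0)=0$. Gronwall's inequality gives
$\sup_t\E|\bar Y(t)|^2\le K\delta\,\E|\bar Y(t_1)|^2$. So the difference vanishes when
$K\delta<1$. By induction $M'=P_1Y'$ and $X'=P_2Y'$ on $[0,T]$, and therefore
$X'(T)=x\Phi(0,T)/P_2(0)$.
\end{proof}

The last lemma of this section allows us to pass to unbounded rates.

\begin{lemma}\label{L-closed}
Let $\xi_n$ solve \eqref{E} with data $(h_n,\eta_n,\rho_n)$ and the same $\theta$. Suppose
that the $\eta_n$ are uniformly bounded and converge to $\eta$ in $dt\otimes d\Pb$-measure,
and that $h_n^{\pm1}\to h^{\pm1}$ and $\rho_n^{\pm1}\to\rho^{\pm1}$ in every $\cS^p$. If
$\xi_n\to\xi$ weakly in $L^p$ for some $p>1$, then $\xi$ solves \eqref{E}.
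\end{lemma}

\begin{proof}
Equation \eqref{E} is equivalent to $\xi=\cT\xi$, where
$\cT\xi=Y(0)+\int_0^TG\kappa\cdot(dW-\eta\,dt)$. Indeed, the running integral multiplied by
$h$ is a martingale. Fix $p'\in(1,p)$. By the H\"older, Doob and Burkholder--Davis--Gundy
inequalities, $\cT$ is a bounded linear operator from $L^p$ to $L^{p'}$, and the operators
$\cT_n$ built from the $n$-th data converge to it in norm. Hence $\xi_n=\cT_n\xi_n$ converges
weakly to $\cT\xi$ in $L^{p'}$.
\end{proof}

\section{Mean-variance problems with Gaussian short rates}

In this section we assume the following.

\medskip
\noindent(H1) $\theta$ is bounded and $r(t)=f(t)+\int_0^t\nu(s,t)\cdot dW(s)$, where
$f\in C([0,T])$ and $\nu\in C^1([0,T]^2;\R^d)$ are deterministic.
\medskip

This covers the Vasicek, Ho--Lee and Hull--White models with smooth coefficients, and their
multi-factor versions. By the stochastic Fubini theorem $\eta(t)=\int_t^T\nu(t,s)\,ds$, so
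(H0) holds. When $\theta$ is deterministic, the zero-coupon bond maturing at $T$ has
volatility $-\eta$. Its expected excess return is $-\theta\cdot\eta$, which is
$-(T-t)\,\theta(t)\cdot\nu(T,T)$ to first order near maturity. Condition \eqref{premium} below
thus expresses a positive term premium on short bonds.

\subsection{Nonexistence under a positive term premium}

Here is our first main result.

\begin{theorem}\label{T-none}
Suppose that {\rm(H1)} holds and that, for some $\delta_0>0$,
\begin{equation}\label{premium}
\theta(t)\cdot\nu(T,T)\le-\delta_0\qquad\text{for }t\ge T-\delta_0 .
\end{equation}
Then \eqref{E} has no nonnegative solution. In particular, there is no solvent equilibrium
for any $\gamma>0$ and $x>0$.
\end{theorem}

\begin{proof}
Write $\nu_0=\nu(T,T)$, which is nonzero, and $t_j=T-(5-j)\delta$ for $0\le j\le4$. Choose
$\delta>0$ so small that
\begin{equation}\label{down}
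\kappa(s)\cdot\nu(s,t)\le-\delta_0/2,\qquad \nu_0\cdot\nu(s,t)\ge|\nu_0|^2/2,\qquad
t_0\le s\le t\le T .
\end{equation}
Then $k\ge0$ on $[t_0,T]$, and $k\ge k_0:=\delta_0\delta/2$ on $[t_0,t_4]$. Suppose that a
nonnegative solution exists. We work under $\Q_1$. By Lemma \ref{L-meas}(a),
\begin{equation}\label{signs}
1\le P_1\le1+\phi,\qquad 0<\gamma P_2\le\phi\qquad\text{on }[t_0,T].
\end{equation}

\emph{Step 1. A bound that does not involve the level of rates.} Put
$A(t)=\int_{t_0}^tk\phi\,ds$, an increasing process. Let $s\ge t_2$. By \eqref{rep1},
\[
\E^1_{t_1}\Big[P_1(s)e^{A(s)}\int_{t_1}^{t_2}\frac{dt}{P_1(t)e^{A(t)}}\Big]=\delta .
\]
On the other hand, \eqref{signs} gives
\[
\int_{t_1}^{t_2}P_1e^{A}\,dt\le\int_{t_1}^{t_2}\Big(1+\frac{A'}{k_0}\Big)e^A\,dt
\le\Big(\delta+\frac1{k_0}\Big)e^{A(t_2)} .
\]
By the Cauchy--Schwarz inequality, the product of the integrals of $P_1e^A$ and of its
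reciprocal over $[t_1,t_2]$ is at least $\delta^2$. Therefore
\[
\E^1_{t_1}\big[P_1(s)\,e^{A(s)-A(t_2)}\big]\le1+\frac1{k_0\delta},\qquad t_2\le s\le T .
\]
Both factors under the expectation are at least $1$. Hence $\E^1_{t_1}P_1(s)\le K$ for these
$s$, and $\E^1_{t_1}\int_{t_2}^{t_4}\phi\,ds\le K$.

Let $\tau$ be the first time in $[t_4,T]$ at which $P_2\ge1$. It exists because $P_2(T)=1$.
On $[t_4,\tau)$ we have $\phi\le\gamma+P_1$. We conclude that
\begin{equation}\label{univ}
\E^1_{t_1}\int_{t_2}^\tau\phi\,ds\le K\qquad\Q_1\text{-a.s.},
\end{equation}
with a deterministic $K$.

\emph{Step 2. Very low rates contradict this bound.} For $t\ge t_1$ put
\[
g(t)=f(t)+\int_0^{t_1}\nu(s,t)\cdot dW(s),\qquad \zeta(t)=\int_{t_1}^t\nu(s,t)\cdot dB^1(s).
\]
Integration by parts shows that both are continuous in $t$. Since $dW=dB^1+\phi\kappa\,dt$ and
$\phi\ge0$, \eqref{down} gives $r\le g+\zeta$ on $[t_1,T]$. For $L>0$ let
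$\Omega_L=\{\max_{[t_1,T]}g\le-L\}\in\cF_{t_1}$. For $t\in[t_2,t_3]$ we have
$\tau-t\ge\delta$. Writing \eqref{rep2} under $\Q_1$, we obtain on $\Omega_L$
\[
P_2(t)\ge\E^1_t\exp\Big(L\delta-K-\int_{t_1}^T|\zeta|\,ds-K\int_{t_2}^\tau\phi\,ds
-\int_t^\tau\theta\cdot dB^1\Big).
\]
Now use $e^z\ge z$, the bound $\E^1_{t_1}|\zeta(s)|\le K$, and \eqref{univ}. This gives
$\E^1_{t_1}P_2(t)\ge L\delta-K$ on $\Omega_L$. But
$\gamma\int_{t_2}^{t_3}\E^1_{t_1}P_2(t)\,dt\le K$ by \eqref{signs} and \eqref{univ}. The
constants do not depend on $L$, so $\Q_1(\Omega_L)=0$ for large $L$.

\emph{Step 3. Very low rates do occur.} Using \eqref{down} on $[t_0,t_1]$, we get
\[
\max_{[t_1,T]}g\le g_0+\Xi,\qquad \Xi=\max_{t\in[t_1,T]}\int_{t_0}^{t_1}\nu(s,t)\cdot dB^1(s),
\]
where $g_0$ is finite and $\cF_{t_0}$-measurable. The variable $\Xi$ is finite and independent
of $\cF_{t_0}$ under $\Q_1$. Adding the drift $-n\nu_0$ to $B^1$ on $[t_0,t_1]$ lowers $\Xi$ by
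at least $n\delta|\nu_0|^2/2$. By the Cameron--Martin theorem, $\Xi$ is therefore not
essentially bounded from below. Thus $\Q_1(\Omega_L)>0$ for every $L$, contradicting Step 2.

Finally, the terminal wealth of a solvent equilibrium has price $x>0$. By Lemma \ref{L-foc}
it would be a nonnegative solution.
\end{proof}

One might try to repair the model by truncating the rate at a remote level. Put
$r_n=\max(-n,\min(r,n))$.

\begin{corollary}\label{C-trunc}
Under the assumptions of Theorem \ref{T-none}, the market $(r_n,\theta)$ has exactly one
equilibrium. Its terminal wealth $\xi_n$ satisfies $\E\xi_n^p\to\infty$ for every $p>1$. Its
variance and its cost at time $0$ also tend to $+\infty$.
\end{corollary}

\begin{proof}
The Clark--Ocone formula gives $|\eta_n(t)|\le\int_t^T|\nu(t,s)|\,ds$. So
Proposition \ref{P-bounded} applies, and $\xi_n>0$. By dominated convergence and Doob's
inequality, $h_n^{\pm1}$ and $\rho_n^{\pm1}$ converge in every $\cS^p$. Then
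$h_n\eta_n\to h\eta$ in $L^2_\F$, and $\eta_n\to\eta$ in measure.

If a subsequence of $(\xi_n)$ were bounded in $L^p$, it would have a weak limit point
$\xi\ge0$ with $\E[\rho(T)\xi]=x$. By Lemma \ref{L-closed} this contradicts
Theorem \ref{T-none}. Lastly, $\E[\rho_n(T)\xi_n]=x$ implies
$\E\xi_n\le K(1+\sqrt{\Var\xi_n})$. Together with $\E\xi_n^2\to\infty$, this proves the
remaining claims.
\end{proof}

\subsection{Existence and uniqueness in the Vasicek model}

We now show that the sign condition is exact in the following case of (H1).

\medskip
\noindent(H2) $dr=(b-ar)\,dt+\sigma\,dW_1$ with constants $a\ge0$, $b\in\R$, $\sigma>0$, and
$\theta\in\R^d\setminus\{0\}$ is constant.
\medskip

Here $\eta=(\eta_1,0,\dots,0)$ with $\eta_1(t)=\sigma\int_0^{T-t}e^{-as}ds$. The term premium
has the sign of $-\theta_1$. In the next three lemmas we assume (H2) and $\theta_1\ge0$. Then
$\kappa_1\ge0$, $q\ge|\theta|^2>0$ and $k\le0$. By Lemma \ref{L-meas}(a), $P_1\le1$, and so
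\begin{equation}\label{sandwich}
\gamma P_2-1\le\phi\le\gamma P_2 .
\end{equation}

\begin{lemma}\label{L-bounds}
Every nonnegative solution of \eqref{E} is strictly positive and satisfies
\begin{equation}\label{upper}
\gamma qP_2\le r^-+K .
\end{equation}
The same holds for the modified equation with $\hat r=r_n$, with $K$ independent of $n$.
Moreover, for each small $\e>0$, nonnegative solutions of \eqref{E} satisfy
\begin{equation}\label{lower}
q\phi\ge(1-2\e)\,r^--K_\e\qquad\text{on }[0,T-\e].
\end{equation}
\end{lemma}

\begin{proof}
Under $\Q_2$ the rate has drift $b-ar+\sigma(\kappa_1\phi-\theta_1)$.

\emph{Upper bound.} Let $\psi(z)=\frac12(\sqrt{1+z^2}-z)$. Then $z^-\le\psi(z)\le z^-+1$ and
$-1\le\psi'\le0$, while $\psi''(z)$ and $-z\psi'(z)$ are bounded from above. Put
$\bar P=(\psi(r)+L)/(\gamma q)$ with $L\ge1+(1+\gamma)\max q$. Since $P_2(T)\le\bar P(T)$, there
is a first time $\tau\in[t,T]$ at which $P_2\le\bar P$. On $[t,\tau)$, \eqref{sandwich} gives
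\[
\phi\ge0,\qquad \hat r+q\phi\ge L-q,
\]
where $\hat r$ is $r$ or $r_n$. There $\psi'\kappa_1\phi\le0$, so the drift of $\bar P$ is at
most $K\bar P$, with $K$ independent of $L$. For large $L$, the process
$\bar P\exp(-\int_t^\cdot(\hat r+q\phi)\,ds)$ stopped at $\tau$ is therefore a nonnegative
supermartingale. Now \eqref{rep2} yields $P_2(t)\le\bar P(t)$.

This inequality holds $\Q_2$-a.s., which means $\Pb$-a.s.\ on $\{Y(t)>0\}$. Hence $\phi$ is
pathwise bounded until $Y$ reaches zero. By \eqref{Phi}, $Y$ never reaches zero, so $\xi>0$.

\emph{Lower bound.} First let $\tau$ be the first time in $[t,T]$ at which $P_2\ge1$. On
$[t,\tau)$ we have $|\phi|\le1+\gamma$. So on $\{r(t)\le0\}$ we get
$\E^2_t\int_t^\tau(r+q\phi)\,ds\le K$. By \eqref{rep2} and Jensen's inequality,
\begin{equation}\label{crude}
P_2(t)\ge c_0>0\qquad\text{on }\{r(t)\le0\}.
\end{equation}
Next let $t\le T-\e$, and work on the event where $L:=r^-(t)$ is large. Put
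$\ell=(1-\e)L/(\gamma q(t))$. Take $\delta\le\e$ so small that $q\le(1+\e/2)q(t)$ on
$[t,t+\delta]$. Let $\tau$ be the first time $s\ge t$ at which one of the following occurs:
\[
{\rm(i)}\ P_2(s)\ge\ell,\qquad{\rm(ii)}\ s=t+\delta,\qquad{\rm(iii)}\ r(s)=-(1-\e/4)L .
\]
On $[t,\tau)$ we have $r+q\phi\le-\e L/4$. There the process $e^{a(s-t)}(r(s)+L)$ starts from
zero and has drift at most $KL$. Decrease $\delta$ so that $K\delta\le\e/8$. Then (iii) requires
a Wiener integral of bounded variance to exceed $\e L/8$. For large $L$ its conditional
probability is at most $\e$.

In case (i), the variable under the expectation in \eqref{rep2} is at least $\ell$. In case
(ii) it is at least $c_0e^{\e L\delta/4}$ by \eqref{crude}, and this exceeds $\ell$ for large
$L$. Thus $P_2(t)\ge(1-\e)\ell$ whenever $L$ exceeds a constant depending on $\e$. With
\eqref{sandwich}, this proves \eqref{lower}.
\end{proof}

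A volatility that grows linearly in $r^-$ could make the second moment of wealth explode in
finite time. The matching constants in \eqref{upper} and \eqref{lower} show that it does not.

\begin{lemma}\label{L-moment}
Every nonnegative solution of \eqref{E} belongs to $L^p$ for some $p>2$.
\end{lemma}

\begin{proof}
Regard $\kappa_1$ and $q$ as functions of $s=T-t$. For $\e\ge0$ and $p=2+\e$, consider
\begin{equation}\label{ode}
A'=\e+\frac{p(p-1)}{2q}-2aA+2\sigma^2A^2-2p(1-2\e)I_{\{s\ge\e\}}\frac{\sigma\kappa_1}{q}A,
\qquad A(0)=0 .
\end{equation}
The solution is nonnegative as long as it exists. Let $\e=0$, $\bar A=\kappa_1/(\sigma q)$ and
$w=\kappa_1^2/q$. From $\kappa_1'=\sigma e^{-as}$ and $q'=2\kappa_1\kappa_1'$ we get
$q\bar A'=e^{-as}(1-2w)$. The right side of \eqref{ode} at $\bar A$, multiplied by $q$, is
$1-2w-2a\kappa_1/\sigma$. Since $a\kappa_1/\sigma\ge1-e^{-as}$, the first expression exceeds the
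second by at least $(1-e^{-as})(1+2w)\ge0$. So $\bar A$ is a supersolution, and \eqref{ode} is
solvable on $[0,T]$ for $\e=0$. By continuous dependence it is also solvable on $[0,T]$ for
some $\e>0$, which we fix.

Apply It\^o's formula to
\[
V(t)=Y(t)^p\exp\big(A(T-t)\,r^-(t)^2-Lt\big).
\]
This is allowed because $z\mapsto(z^-)^2$ has a Lipschitz derivative. The drift of $V$ under
$\Pb$, divided by $V$, equals
\[
pk\phi+\frac{p(p-1)}2q\phi^2-2p\sigma\kappa_1A\,\phi\,r^-
+(2\sigma^2A^2-2aA-A')(r^-)^2-2bAr^-+\sigma^2AI_{\{r<0\}}-L .
\]
We bound $q\phi^2$ using \eqref{sandwich} and \eqref{upper}. In the third term we use
\eqref{lower} for $t\le T-\e$, and $\phi\ge-1$ afterwards. By \eqref{ode}, the whole expression
is at most $-\e(r^-)^2+K(1+r^-)-L$. For large $L$ this is negative, so $V$ is a supermartingale.
Hence $\E\xi^p\le e^{LT}V(0)$.
\end{proof}

\begin{lemma}\label{L-unique}
Any two nonnegative solutions of \eqref{E} are proportional.
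\end{lemma}

\begin{proof}
Mark the second solution by primes, and put $\varrho=1+|r|$. By Lemma \ref{L-bounds}, both
solutions satisfy \eqref{ric}, and $P_i,P_i',|\phi|,|\phi'|$ are at most $K\varrho$. We work
under the measure $\Q_1$ of the first solution. There $r$ has drift at most $K\varrho$ in absolute
value. Gronwall's inequality gives $\sup\varrho\le K(1+\sup|B^1|)$, so
\begin{equation}\label{gauss}
\E^1\exp\big(c\sup\varrho^2\big)<\infty\qquad\text{for some }c>0 .
\end{equation}
Let $U=(P_1-P_1',P_2-P_2')$. Suppose that $U(t_1)=0$, as is the case for $t_1=T$, and let
$t_0=t_1-\delta$. By \eqref{ric}, the drift of $U$ is bounded by
$K[(\varrho+|\Lambda'|)|U|+|\Lambda-\Lambda'|]$. Hence $\Gamma|U|^2$ is a local submartingale on
$[t_0,t_1]$, where
\[
\Gamma(t)=\exp\Big(K\int_{t_0}^t(\varrho+|\Lambda'|)\,ds\Big).
\]

We claim that $\E^1\Gamma(t_1)^2<\infty$ for a small $\delta$ independent of $t_1$. Put
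$\zeta_i=\Lambda_i'/(1+P_i')$ and $I_i=\int_{t_0}^{t_1}|\zeta_i|^2ds$. The nonnegative process
$\log(1+P_i')$ has diffusion coefficient $\zeta_i$, and its drift is at most
\[
K\varrho(1+|\zeta_i|)-\tfrac12|\zeta_i|^2\le K\varrho^2-\tfrac14|\zeta_i|^2 .
\]
Integrating, dividing by $4$ and exponentiating, we find
\[
e^{I_i/32}\le K\varrho(t_0)\,e^{K\delta\sup\varrho^2}\,
\cE\Big(\frac14\int_{t_0}^\cdot\zeta_i\cdot dB^1\Big)(t_1).
\]
By \eqref{gauss} and the Cauchy--Schwarz inequality, $\E^1e^{I_i/64}<\infty$ for small $\delta$.
Since $|\Lambda_i'|\le K\varrho|\zeta_i|$, Young's inequality gives
$\Gamma(t_1)^2\le\exp\big((I_1+I_2)/256+K\delta\sup\varrho^2\big)$. The claim follows from
H\"older's inequality.

As $|U|\le K\varrho$, the process $\Gamma|U|^2$ is a true submartingale. It vanishes at $t_1$, and
hence on $[t_0,t_1]$. By induction $U=0$ on $[0,T]$. Then $\phi=\phi'$, and \eqref{Phi} completes
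the proof.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{T-vas}
Suppose that {\rm(H2)} holds, and let $T,\gamma,x>0$. A solvent equilibrium exists if and only if
$\theta_1\ge0$. In that case it is the only solvent equilibrium, it belongs to $L^2_\F$, and its
wealth is strictly positive.
\end{theorem}

\begin{proof}
If $\theta_1<0$, apply Theorem \ref{T-none}. Let $\theta_1\ge0$. Lemma \ref{L-solve} with
$\hat r=r_n$ gives solutions $\xi_n=\Phi_n(0,T)$ of the modified equations. Each $\phi_n$ is
bounded, and $-1\le\phi_n\le K(1+|r|)$ uniformly in $n$ by Lemma \ref{L-bounds}. In particular
$k\phi_n\le K$.

For $p\in(1,2]$ let $\E^*$ be the expectation under the measure with density
$\cE(p\int\phi_n\kappa\cdot dW)(T)$. Then
\[
\E\xi_n^p=\E^*\exp\int_0^T\Big(pk\phi_n+\frac{p(p-1)}2q\phi_n^2\Big)dt
\le K\,\E^*\exp\big(K(p-1)\sup|r|^2\big).
\]
The argument for \eqref{gauss} applies under this measure, uniformly in $n$ and $p$. So
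$(\xi_n)$ is bounded in $L^p$ for some $p>1$. A weak limit point $\xi$ is nonnegative and
satisfies $\E[h(T)\xi]=h(0)$. It solves \eqref{E} by Lemma \ref{L-closed}.

Rescale $\xi$ so that its price is $x$. By Lemmas \ref{L-bounds} and \ref{L-moment}, $\xi>0$ and
$\xi\in L^p$ for some $p>2$. Its replicating strategy is therefore admissible. It lies in
$L^2_\F$ by the Burkholder--Davis--Gundy and H\"older inequalities, and it is an equilibrium by
Lemma \ref{L-foc}. Uniqueness follows from Lemma \ref{L-unique}.
\end{proof}

\section{Mean-variance problems with bounded short rates and long horizons}

The proof of Theorem \ref{T-none} used rates that are unbounded from below. We now impose a
floor and a ceiling, and let the horizon grow.

\medskip
\noindent(H3) $\theta$ is a bounded process on $[0,\infty)$, and
\[
dr=b(r)\,dt+\sigma(r)\,dW_1+dL_--dL_+
\]
is a diffusion reflected in $[r_-,r_+]$. Here $0\le r_-<r_+$, the functions $b$ and $\sigma>0$
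are smooth on $[r_-,r_+]$, and $L_\pm$ increases only when $r=r_\pm$.
\medskip

This equation has a unique strong solution \cite{LS}. The process $\theta$ may depend on the
whole past. In this section, constants may depend on the market and on $\gamma$, but not on $T$,
$t$ or $x$.

Let $\cL=\frac12\sigma^2\partial_{zz}+b\,\partial_z$, and let $F(s,z)$ solve
\[
F_s=\cL F+zF,\qquad F_z(s,r_\pm)=0,\qquad F(0,\cdot)=1 .
\]
By standard parabolic theory \cite{L}, $F$ is of class $C^{1,2}$ on $[0,\infty)\times[r_-,r_+]$
and smooth for $s>0$. It\^o's formula gives $h(t)=S_0(t)F(T-t,r(t))$. Hence
$\eta=(\eta_1,0,\dots,0)$ with $\eta_1(t)=(\sigma F_z/F)(T-t,r(t))$. Let $\lambda_0$ be the largest
Neumann eigenvalue of $\cL+z$, and put
\[
\lambda=\lambda_0-r_-,\qquad \bar\eta=\sup_{s,z}\frac{\sigma F_z}{F},\qquad
\omega(z)=(z-r_-)(r_+-z).
\]

\begin{lemma}\label{L-F}
Under {\rm(H3)} we have $\lambda>0$, $\bar\eta<\infty$, $F_z\ge0$, and
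\[
ce^{\lambda_0s}\le F(s,z)\le Ke^{\lambda_0s}\quad(s\ge0),\qquad
F_z(s,z)\ge c\,\omega(z)F(s,z)\quad(s\ge1).
\]
In particular {\rm(H0)} holds.
\end{lemma}

\begin{proof}
The eigenvalue $\lambda_0$ has a strictly positive eigenfunction $\psi_0$. Comparison with
multiples of $e^{\lambda_0s}\psi_0$ gives the bounds on $F$. Integrating the eigenvalue equation
against the invariant law $\mu$ of $r$, we get $\lambda_0\int\psi_0\,d\mu=\int z\psi_0\,d\mu$. So
$\lambda_0>r_-$. The Schauder estimate on unit time intervals gives
$|F_z(s,\cdot)|\le K\max F(s-1,\cdot)$ for $s\ge1$, and hence $\bar\eta<\infty$.

The function $v=F_z$ vanishes at $s=0$ and at $z=r_\pm$, and it solves
\[
v_s=\tfrac12\sigma^2v_{zz}+(b+\sigma\sigma')v_z+(b'+z)v+F .
\]
Thus $v\ge0$ by the maximum principle. Let $v_0$ solve the same problem with source $1$ in place
of $F$. The strong maximum principle and Hopf's lemma give $v_0(1,\cdot)\ge c\,\omega$. Comparison
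on $[s-1,s]$ gives $v(s,\cdot)\ge ce^{\lambda_0s}v_0(1,\cdot)$, which proves the last inequality.
\end{proof}

By Proposition \ref{P-bounded} there is exactly one equilibrium for every $T$, and its wealth is
positive. Since $r\ge0$, Lemma \ref{L-solve} gives
\begin{equation}\label{P2up}
P_2\le\max(1,1/\gamma).
\end{equation}
The condition for a collapse is
\begin{equation}\label{big}
\theta_1\le-\bar\eta-\delta_0\qquad\text{for some constant }\delta_0>0 .
\end{equation}

\begin{lemma}\label{L-growth}
Under {\rm(H3)} and \eqref{big}, the effective risk tolerance of the equilibrium satisfies
\begin{equation}\label{growth}
ce^{\lambda(T-t)}\le\phi(t)\le Ke^{\lambda(T-t)},\qquad 0\le t\le T .
\end{equation}
\end{lemma}

\begin{proof}
We have $\kappa_1\le-\delta_0$ and $k=-\kappa_1\eta_1\ge0$. By Lemma \ref{L-meas}(a), $P_1\ge1$, so
$\phi\ge\max(\gamma P_2,P_1-1)$. The first formula in \eqref{rep1} reads
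\begin{equation}\label{P1F}
P_1(t)=F(T-t,r(t))\,e^{-r_-(T-t)}\;\E^0_t\exp\Big(-\int_t^T(r-r_-)\,ds\Big).
\end{equation}
With Lemma \ref{L-F} and \eqref{P2up}, this proves the upper bound. The lower bound takes three
steps.

\emph{Step 1.} We claim that if $t\le T-2$ and $\phi\ge\alpha>0$ on $[t,t+1]$, then
\begin{equation}\label{gain}
\E^1_t\int_t^{t+1}k\phi\,ds\ge\frac{c\,\alpha}{1+\alpha}.
\end{equation}
The difficulty is that $k$ vanishes at the floor, towards which a large $\phi$ drives the rate.
Let $\chi=\omega^2$ and $j(s)=(s-t)(t+1-s)$. Then $\chi'(r_\pm)=0$ and $\chi+|\chi'|\le K\omega$.
Also $\cL\chi\ge c-K\omega$, because $(\omega')^2=(r_+-r_-)^2-4\omega$. Under $\Q_1$ the rate has
drift $b+\sigma\kappa_1\phi$. It\^o's formula for $j\chi(r)$ gives
\[
0=\E^1_t\int_t^{t+1}\big(j'\chi+j\cL\chi+j\sigma\kappa_1\phi\chi'\big)ds
\ge\frac c6-K\,\E^1_t\int_t^{t+1}\omega(r)(1+\phi)\,ds .
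\]
On this interval $k\ge c\,\omega(r)$ by Lemma \ref{L-F}, and $1+\phi\le(1+1/\alpha)\phi$. This proves
\eqref{gain}.

\emph{Step 2.} For $t\ge T-2$, the upper bound on $\phi$ and \eqref{rep2} give $P_2(t)\ge c$, so
$\phi(t)\ge c$. By \eqref{rep1} and Jensen's inequality,
\[
\phi(t)\ge\log P_1(t)\ge\E^1_t\int_t^Tk\phi\,ds .
\]
For $t\le T-2$, we apply \eqref{gain} on $[T-2,T-1]$ and obtain $\phi(t)\ge c$ again. Thus
$\phi\ge c$ on $[0,T]$. Now \eqref{gain} applies on every unit interval in $[t,T-1]$, and gives
$\log P_1(t)\ge c(T-t-2)$. Consequently, for some $c_1>0$,
\begin{equation}\label{some}
\phi(t)\ge ce^{c_1(T-t)} .
\end{equation}

\emph{Step 3.} Apply It\^o's formula to $(r-r_-)^2$ under $\Q_0$. The reflection at $r_-$ contributes
nothing, and the reflection at $r_+$ has a negative sign. The drift is at most $K-c(r-r_-)\phi$.
So, on any interval $I\subset[t,T]$ of length at most one,
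\[
\E^0_t\int_I(r-r_-)\phi\,ds\le K .
\]
We sum over the intervals $[T-n-1,T-n]\cap[t,T]$ and use \eqref{some}. This yields
\[
\E^0_t\int_t^T(r-r_-)\,ds\le K\sum_{n\ge0}e^{-c_1n}\le K .
\]
Jensen's inequality in \eqref{P1F} gives $P_1(t)\ge ce^{\lambda(T-t)}$. Since
$\phi\ge\max(c,P_1-1)$, the proof is complete.
\end{proof}

Our third main result describes what the equilibrium does to the investor's wealth.

\begin{theorem}\label{T-collapse}
Suppose that {\rm(H3)} holds, and let $\gamma>0$. For all $T,x>0$ there is exactly one equilibrium
$u$, and its wealth $X$ is strictly positive. There is a constant $K$, independent of $T$ and $x$,
with the following properties.

{\rm(a)} If $\theta_1\ge0$, then $-1\le\phi\le\max(\gamma,1)$ and $\E|\log(X(T)/x)|\le K(1+T)$.

{\rm(b)} If \eqref{big} holds and $T\ge K$, then with probability at least $1-2\exp(-e^{\lambda T})$,
\begin{equation}\label{ruin}
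\exp\big(-K(t\wedge1)e^{2\lambda T}\big)\le\frac{X(t)}x\le\exp\big(-K^{-1}(t\wedge1)e^{2\lambda T}\big)
\qquad\text{for all }t\in[Ke^{-\lambda T},T].
\end{equation}
Moreover, $J(u;t,X(t))>0$ whenever $T-t\ge K$. In contrast, putting all wealth at time $t$ into the
zero-coupon bond maturing at $T$ has a negative cost.
\end{theorem}

\begin{proof}
Existence, uniqueness and positivity were noted above. Put $m(t)=\int_0^t\phi\kappa\cdot dW$. From
$X=P_2Y$ and \eqref{Phi},
\begin{equation}\label{logX}
\log\frac{X(t)}x=m(t)-\frac12\langle m\rangle(t)+\int_0^tk\phi\,ds+\log\frac{P_2(t)}{P_2(0)} .
\end{equation}

(a) Here $k\le0$, so $P_1\le1$. The bounds on $\phi$ follow from \eqref{P2up}. Then \eqref{rep2}
gives $|\log P_2|\le KT$, and \eqref{logX} gives the estimate.

(b) By \eqref{growth} and \eqref{rep2}, the last two terms of \eqref{logX} are bounded in absolute
value by $Ke^{\lambda T}$. Since $\delta_0^2\le q\le K$, \eqref{growth} also gives
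\[
c(t\wedge1)e^{2\lambda T}\le\langle m\rangle(t)\le K(t\wedge1)e^{2\lambda T}.
\]
Apply the maximal inequality to the martingales $\cE(\pm m/2)$. With probability at least
$1-2\exp(-e^{\lambda T})$, we have $|m|\le\frac14\langle m\rangle+2e^{\lambda T}$ on $[0,T]$. On this
event,
\[
-\tfrac34\langle m\rangle(t)-K_1e^{\lambda T}\le\log\frac{X(t)}x\le
-\tfrac14\langle m\rangle(t)+K_1e^{\lambda T}
\]
for a constant $K_1$. If $t\wedge1\ge Ke^{-\lambda T}$ with $K$ large, then
$K_1e^{\lambda T}\le\frac18\langle m\rangle(t)$. This proves \eqref{ruin}.

Next, $\Phi(t,\cdot)^2$ is an exponential martingale times $\exp\int_t^\cdot(q\phi^2+2k\phi)\,ds$. So
for $T-t\ge1$,
\[
\E_tX(T)^2\ge Y(t)^2\exp\big(ce^{2\lambda(T-t)}\big),\qquad
M(t)^2+2\gamma X(t)M(t)\le Ke^{2\lambda(T-t)}Y(t)^2 .
\]
The cost is the difference of the two left sides, so it is positive when $T-t$ is large. The bond
gives a positive $\cF_t$-measurable terminal wealth, whose cost \eqref{cost} is negative.
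\end{proof}

\begin{remark}
(1) By Lemma \ref{L-F}, $\lambda_0=\lim_{T\to\infty}T^{-1}\log\E S_0(T)$. So $\lambda$ is the gap
between the growth rate of the expected bank account and the floor. It depends neither on $\gamma$ nor
on $\theta$. Greater risk aversion changes only the constants in \eqref{ruin}.

(2) Consider the reflected Vasicek model, with $b(z)=b_0-az$, $a>0$, and constant $\sigma$. Two paths
driven by the same noise approach each other at rate at least $a$. Hence $F_z/F\le1/a$ and
$\bar\eta\le\sigma/a$. For example, if $\sigma=0.01$ and $a=0.1$, then \eqref{big} holds for every
constant $\theta_1<-0.1$. The theorem is asymptotic, and we have not estimated the horizon from which
the collapse is visible.

(3) If the rate is deterministic and nonnegative, then $k=0$ and $0<\phi\le\max(\gamma,1)$, whatever
the sign of $\theta$. The collapse therefore requires a random rate.
\end{remark}

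\section{Concluding remarks}

With a random short rate and a wealth-dependent risk aversion, the behaviour of open-loop equilibria
turns on the term premium. In Gaussian models a positive premium leaves no solvent equilibrium, and in
the Vasicek model with constant $\theta\ne0$ this is the only obstruction. With reflected rates the
equilibrium exists and is unique, but under \eqref{big} it ruins an investor whose horizon is long.

Several questions remain. In Gaussian models we have not excluded equilibria whose wealth changes sign,
and Theorem \ref{T-vas} does not cover $\theta=0$. Theorem \ref{T-collapse} does not describe long
horizons when $-\bar\eta\le\theta_1<0$. We have not treated the Cox--Ingersoll--Ross model, where
$\eta$ is unbounded, or markets in which interest rate risk cannot be traded. Our results make no claim
about closed-loop equilibria.

\end{document}
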